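# Exponential Complexity of Variational Inequalities Whose Jacobian Eigenvalues Are All Close to One

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bound on the eigenvalues of the Jacobian has been proposed as a substitute for monotonicity in homotopy methods for variational inequalities. We prove that it does not make the problem tractable. For every $\eta\in(0,1)$ and all large $n$, we construct smooth operators on $\mathbb R^n$ whose Jacobian eigenvalues lie everywhere within $\eta$ of $1$ and whose Lipschitz constant depends only on $\eta$. Their homotopy curves have no turning points, and their merit functions have bounded level sets and a single stationary point. Nevertheless, every randomized algorithm needs $2^{n^c}$ evaluations, with derivatives of any order, to locate the solution within distance $1/4$ or to reach residual $2^{-n}$. Here $c>0$ is an absolute constant. For operators given by circuits, with second derivatives and initial residual bounded by $2^n$, reaching residual $2^{-n}$ is polynomially equivalent to the Sink-of-Verifiable-Line problem.

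**Key words.** Variational inequalities, homotopy methods, merit functions, complexity, convex integration.

## 1 Introduction

Given a nonempty closed convex set $\Omega\subset\mathbb R^n$ and a mapping $F:\mathbb R^n\to\mathbb R^n$, the variational inequality problem (VIP) asks for $x\in\Omega$ such that
$$\langle F(x),w-x\rangle\ge0\quad\text{for all }w\in\Omega.\tag{1}$$
It is a system of equations if $\Omega=\mathbb R^n$, and a complementarity problem if $\Omega$ is an orthant. Many methods replace (1) by the minimization of a smooth merit function. They are justified by showing that stationary points are solutions and that level sets are bounded, usually under a monotonicity assumption; see (Refs. 1–4).

To go beyond monotone problems, Andreani, Friedlander and Martínez (Ref. 1, Section 4) minimize the merit functions of the perturbed operators
$$F(x)+t(x-a),\tag{2}$$
while $t$ decreases to zero. Their assumption is a lower bound $b$ on the real parts of the eigenvalues of $F'(x)$, from which they infer that (2) is strongly monotone for $t>-b$. This inference fails for general nonsymmetric Jacobians (Example 2.1). However, if $\Omega=\mathbb R^n$ and $F'$ is bounded, the qualitative properties needed by their method do hold (Theorem 2.1). This raises the question whether a condition on eigenvalues can replace monotonicity in the actual computation of solutions.

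We give a negative answer, even for eigenvalues confined to an arbitrarily small disc. There are absolute constants $C,c>0$ such that, for each fixed $\eta\in(0,1)$ and all large $n$, the following statements hold for smooth operators that satisfy
$$|\lambda-1|\le\eta\ \text{ for every eigenvalue }\lambda\text{ of }F'(x),\qquad \|F'(x)-I\|\le\eta^{-C},\tag{3}$$
at every $x\in\mathbb R^n$.

(a) If $\Omega=\mathbb R^n$, every randomized algorithm needs $2^{n^c}$ evaluations, in the worst case, to find a point within distance $1/4$ of the solution or a point with $\|F(x)\|\le2^{-n}$. Each evaluation may return all derivatives (Theorem 5.1).

(b) The bound for the distance also holds for complementarity problems in which all the perturbed problems (2), with $a\in\Omega$ and $t\ge0$, have unique solutions (Corollary 5.1).

(c) If $F$ is given by a circuit and $\|F(0)\|,\|F''\|\le2^n$, finding a point with $\|F(x)\|\le2^{-n}$ is polynomially equivalent to the Sink-of-Verifiable-Line problem (Theorem 5.2).

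By comparison, a strongly monotone operator with fixed modulus and fixed Lipschitz constant can be taken from residual $2^n$ to residual $2^{-n}$ with $O(n)$ evaluations.

Global conditions on the eigenvalues of a Jacobian go back to Markus and Yamabe (Ref. 5). The counterexamples of (Ref. 6) show that they force the convergence neither of the flow $\dot x=-F(x)$ nor of the fixed point iteration. Those results concern two particular methods, whereas (a) concerns all methods. Efficient methods do exist for monotone problems (Ref. 7), and polynomially many evaluations suffice for contractions in the maximum norm (Ref. 8).

Exponential lower bounds are known for general fixed point problems (Ref. 9), for their smooth and min-max versions (Ref. 10), and for local optimization (Ref. 11). Ahmadi and Hall (Ref. 12) show, under complexity assumptions, that the absence of spurious critical points does not make minimization easy. These results impose no condition like (3) on the hard instances.

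Our construction has two parts. The first encodes a long path by repeated halving. It is a smooth version of an idea of Fearnley, Gordon, Mehta and Savani (Ref. 13), also used in (Ref. 14). It yields a family of mappings, polynomial in a parameter $z$, whose Jacobians are nonsingular on a real interval of values of $z$. The second part is the main new step. By rapid oscillations, it removes the *complex* zeros of the Jacobian determinant from a large disc, with only a polynomial increase of the degree. The use of oscillations comes from convex integration (Ref. 15), and their profile is a Riesz product. The final passage from a polynomial family to a single operator is related to the reductions in (Ref. 16).

Section 2 describes what the eigenvalue hypothesis guarantees. Sections 3 and 4 contain the two parts of the construction. The complexity results are proved in Section 5, and Section 6 lists some open problems.

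**Notation.** The symbol $\|\cdot\|$ stands for the Euclidean norm and the induced norms of linear and multilinear maps. In Sections 3 and 4, a quantity is *polynomially bounded* if it is at most $k^{C_0}$, and *exponentially bounded* if it is at most $2^{k^{C_0}}$. Here $k\ge2$ is the size parameter and $C_0$ is an absolute constant. For mappings that depend on $y$ and on parameters, a prime denotes differentiation with respect to $y$.

## 2 Perturbed Problems

**Example 2.1.** Let $F(x)=(-x_1+2x_2+1,\,-2x_1+3x_2+3)^T$. Both eigenvalues of $F'$ are equal to $1$, but (2) is not monotone for $t<1$. For $\Omega=\mathbb R^2_+$, both $(0,0)^T$ and $(1,0)^T$ solve the VIP.

The situation is better without constraints. In that case, the merit function of (Ref. 1) for the operator (2) is
$$f_{a,t}(x)=\|F(x)+t(x-a)\|^2.$$
We use Hadamard's theorem (Ref. 17): a $C^1$ mapping of $\mathbb R^n$ whose Jacobians have inverses of norm at most $W$ is a diffeomorphism onto $\mathbb R^n$. Its inverse is then $W$-Lipschitz. The next result is a standard consequence.

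**Theorem 2.1.** Let $\Omega=\mathbb R^n$ and $F\in C^1$. Assume that, for all $x$, $\|F'(x)\|\le L$ and the eigenvalues of $F'(x)$ have real parts at least $\mu>0$. Then, for every $a$ and $t\ge0$, the operator (2) has a unique zero $x(t)$, which is a $C^1$ function of $t$. Moreover, $f_{a,t}$ has bounded level sets, and $x(t)$ is its only stationary point.

**Proof.** The singular values of $F'(x)+tI$ are at most $L+t$, and their product is at least $(\mu+t)^n$. Therefore,
$$\|(F'(x)+tI)^{-1}\|\le (L+t)^{n-1}/(\mu+t)^n.\tag{4}$$
So (2) has a Lipschitz inverse, which gives the unique zero and the bounded level sets. The implicit function theorem gives the smoothness of $x(t)$. Finally, $\nabla f_{a,t}(x)=2(F'(x)+tI)^T(F(x)+t(x-a))$ vanishes only at $x(t)$. $\square$

Every operator that satisfies (3) is covered by Theorem 2.1.

## 3 Verifiable Lines

A *line of size $k$* is a sequence of labels $v_0,\dots,v_{2^k-1}\in\{0,1\}^{2k}$. The label $v_0$ is given, and two operations are available:

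- a *test* receives $(p,u)$ and tells whether $u=v_p$;
- a *successor call* receives $(p,v_p)$, with $p<2^k-1$, and returns $v_{p+1}$.

The goal is to find the last label. When both operations are given by circuits, this promise problem is Sink-of-Verifiable-Line, or SVL (Refs. 11 and 18). Other lengths and label sizes reduce to ours by padding the labels and repeating the last one.

Fix a line, and set $\nu=2k^2$ and $K=100k$. We write $y\in\mathbb R^\nu$ as $(y_1,\dots,y_k)$, with $y_j\in\mathbb R^{2k}$. Starting from $p_k=0$, define, for $j=k,\dots,1$,
$$\omega_j=v_{p_j+2^{j-1}},\qquad r_j=\|y_j-\omega_j\|^2,\qquad p_{j-1}=p_j+b_j2^{j-1},$$
where $b_j=1$ if $r_j<1/16$ and $b_j=0$ otherwise. Thus $\omega_j$ is the middle label of the portion of the line selected by the higher blocks. The second half of that portion is selected when $y_j$ is close to $\omega_j$.

Let $\varphi:\mathbb R\to[0,1]$ be the usual $C^\infty$ step function built from $\exp(-1/t)$, scaled so that $\varphi=1$ on $(-\infty,1/3]$ and $\varphi=0$ on $[2/3,\infty)$. For $1\le j<k$, put
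$$\psi_j(r)=1-\varphi(K|r-1/16|-j).$$
Observe that $\psi_j(r)=1$ if $|r-1/16|\ge1/100$. For $1\le j\le k$, define
$$m_j(y)=\Big(\prod_{i>j}\psi_j(r_i)\Big)\omega_j,\qquad \rho_j(y)=K\sum_{i<j}\|y_i-m_i(y)\|^2-(k+1-j),$$
$$\chi_j(y)=\varphi(\rho_j(y)),\qquad g_j(y)=y_j-\chi_j(y)m_j(y).$$
The mapping $m_j$ depends only on $y_{j+1},\dots,y_k$. Since $\rho_1=-k$ and $\rho_{j+1}\ge\rho_j+1$, the open sets
$$Z_j=\{y\mid0<\rho_j(y)<1\}$$
are pairwise disjoint. Moreover,
$$\rho_j(y)<1\ \Longrightarrow\ \rho_i(y)<0\ \text{ and }\ \|y_i-m_i(y)\|^2<1/100\quad\text{for all }i<j.\tag{5}$$

**Lemma 3.1.** The mappings $m_j$ and $\chi_j$ are $C^\infty$. They and their derivatives of any fixed order are polynomially bounded on $\mathbb R^\nu$.

**Proof.** Fix $\bar y$. If $r_i(\bar y)\ne1/16$ for all $i>j$, downward induction shows that $\omega_k,\dots,\omega_j$ are constant near $\bar y$. The formula for $m_j$ then gives smoothness and the bounds. Otherwise, take the largest $i>j$ with $r_i(\bar y)=1/16$. Then $\omega_i$ is constant near $\bar y$, so $\psi_j(r_i)$ and $m_j$ vanish near $\bar y$.

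The function $\chi_j$ is locally constant outside $Z_j$. On $Z_j$, the derivatives of $\rho_j$ are polynomially bounded, by (5). $\square$

**Lemma 3.2.**

(i) Let $1\le j\le k+1$. Assume that $\psi_l(r_i)=1$ whenever $l<j\le i\le k$, and that $\|y_i-m_i\|^2\le1/100$ for all $i<j$. Then $m_i=\omega_i$ and $b_i=1$ for all $i<j$.

(ii) If $\|g(y)\|^2\le1/K$, then $\|y_1-v_{2^k-1}\|\le1/10$.

**Proof.** For $j>1$, the first assumption of (i) gives $m_{j-1}=\omega_{j-1}$. Hence $r_{j-1}\le1/100$, so $b_{j-1}=1$ and $\psi_l(r_{j-1})=1$ for all $l$. The assumptions now hold with $j-1$ in place of $j$, and (i) follows by induction.

For (ii), suppose that $\chi_i=1$ for all $i<j$. Then $\rho_j\le K\|g(y)\|^2-1\le0$, and so $\chi_j=1$. Hence $g_j=y_j-m_j$ for all $j$. By (i) with $j=k+1$, all the $b_i$ equal $1$, and $m_1=\omega_1=v_{2^k-1}$. $\square$

The next lemma says that one evaluation advances at most one step along the line.

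**Lemma 3.3.** Given $\bar y$, all the mappings $m_j$ with $\rho_j(\bar y)<1$ can be determined in a neighborhood of $\bar y$ using $k$ tests, followed by at most one successor call. This call is made at position $0$ or at a position where one of the tests succeeded.

**Proof.** For $i=k,\dots,1$, test whether a binary vector nearest to $\bar y_i$ is the label at position $p_i+2^{i-1}$. If the test succeeds, we know $\omega_i$, $r_i$ and $b_i$. If it fails, then $r_i\ge1/4$ and $b_i=0$. In both cases we know $p_{i-1}$.

At the end, $v_{p_0}$ is known. It is $v_0$ if all the $b_i$ vanish, and otherwise it is $\omega_i$ for the smallest $i$ with $b_i=1$. If $p_0<2^k-1$, obtain $v_{p_0+1}$ by a successor call.

Now consider $j=1,2,\dots$, as long as $\rho_j(\bar y)<1$. This condition involves only $m_1,\dots,m_{j-1}$. If $K|r_i-1/16|\le j$ for some $i>j$, then, taking the largest such $i$, we see that $m_j$ vanishes near $\bar y$.

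Otherwise, $\omega_k,\dots,\omega_j$ are constant near $\bar y$. Each factor $\psi_j(r_i)$, $i>j$, is then known near $\bar y$, being identically $1$ if the test at level $i$ failed. It remains to find $\omega_j$ when the test at level $j$ failed. In that case, $\psi_l(r_i)=1$ for all $l<j\le i$. By (5) and Lemma 3.2(i), $b_1=\dots=b_{j-1}=1$, while $b_j=0$. Therefore $p_0=p_j+2^{j-1}-1$ and $\omega_j=v_{p_0+1}$. $\square$

We now connect the identity to $g$. For $\tau\in\mathbb C^k$, define $\Psi(\tau,y)$ by
$$\Psi_j(\tau,y)=y_j-\tau_j\chi_j(y)m_j(y).$$
Let $U(\tau,y)$ be the identity minus the matrix whose $j$-th block row is $\tau_j\chi_jm_j'$. This matrix is upper triangular, with ones on the diagonal. Outside the sets $Z_j$, we have $\Psi'=U$. On $Z_j$,
$$\Psi'=U-\tau_j\varphi'(\rho_j)\,\hat m_j\,\rho_j',\tag{6}$$
where the column vector $\hat m_j\in\mathbb R^\nu$ has $m_j$ in block $j$ and zeros elsewhere. So $\Psi'-U$ has rank at most one everywhere.

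**Lemma 3.4.** There is an exponentially bounded $\Gamma\ge1$ such that, for all $y$ and all $\tau\in[0,1]^k$,
$$|\det\Psi'(\tau,y)-1|\le\Gamma\max_{i<j}\tau_j(1-\tau_i).$$

**Proof.** We may assume that $y\in Z_j$. The vector $u=U^{-1}\hat m_j$ is exponentially bounded. For $i<j$, we have $\chi_i=1$, and hence $u_i=\tau_im_i'u$. Therefore,
$$\rho_j'u=2K\sum_{i<j}\langle y_i-m_i,u_i-m_i'u\rangle=-2K\sum_{i<j}(1-\tau_i)\langle y_i-m_i,m_i'u\rangle.$$
By (6), $\det\Psi'=1-\tau_j\varphi'(\rho_j)\rho_j'u$. The result follows from (5) and Lemma 3.1. $\square$

## 4 Control of the Spectrum

By Lemma 3.4, the determinant stays close to $1$ if $\tau_1,\dots,\tau_k$ go from $0$ to $1$ one after another. We first realize this order by polynomials.

Set $A=4k$. We use Markov's inequality (Ref. 19): if a polynomial of degree at most $D$ is bounded by $\varepsilon$ on $[-A,A]$, then its $l$-th derivative is bounded there by $(D^2/A)^l\varepsilon$.

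**Lemma 4.1.** There are a polynomially bounded integer $D$ and real polynomials $\tau_1(z),\dots,\tau_k(z)$ of degree at most $D$, depending only on $k$, such that:

(i) $\tau_j(0)=0$, $\ 0\le\tau_j\le1$ on $[-A,A]$, and $1-\tau_j(1)\le1/(4\sqrt{K\nu})$;

(ii) $\det\Psi'(\tau(z),y)=1+zQ(z,y)$, where $Q$ has degree at most $D$ in $z$, and $|Q(z,y)|\le1/A$ for all $z\in[-A,A]$ and all $y$.

**Proof.** Put $\Delta=1/((k+1)A^2)$. For an integer $H$, let $X$ be a binomial random variable with $H$ trials and success probability $z^2/A^2$. Define
$$\tau_j(z)=\Pr(X\ge jH\Delta).$$
This is a polynomial of degree at most $2H$ that vanishes at $0$.

By Hoeffding's inequality (Ref. 20), $X/H$ deviates from its mean by $\Delta/2$ or more in a given direction with probability at most $\gamma=\exp(-H\Delta^2/2)$. If $i<j$, the mean is at most $(j-1/2)\Delta$ or at least $(i+1/2)\Delta$. So $\tau_j(1-\tau_i)\le\gamma$ on $[-A,A]$. At $z=1$ the mean is $(k+1)\Delta$, so $1-\tau_j(1)\le\gamma$.

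Let $D=2H\nu$. We can choose a polynomially bounded $H$ such that $D^2\Gamma\gamma\le1$ and $\gamma\le1/(4\sqrt{K\nu})$. The polynomial $\det\Psi'(\tau(z),y)-1$ has degree at most $D$, vanishes at $0$, and is bounded by $\Gamma\gamma$ on $[-A,A]$. By Markov's inequality, its derivative is bounded there by $1/A$. The mean value theorem gives (ii). $\square$

The polynomial $1+zQ$ may have complex zeros close to the real axis, and these would produce eigenvalues that violate (3). We will write it as an average of polynomials that have no zeros in $|z|\le k$, and then realize the average by oscillations.

For a polynomial $Q(z)=\sum_{l\le D}Q_lz^l$ and an integer $s\ge D$, the *polar form* of $Q$ is
$$q(t_1,\dots,t_s)=\sum_{l\le D}Q_l\binom sl^{-1}E_l(t_1,\dots,t_s),$$
where $E_l$ is the $l$-th elementary symmetric polynomial. It is the unique symmetric polynomial that is affine in each variable and satisfies $q(z,\dots,z)=Q(z)$.

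**Lemma 4.2.** If $|Q|\le\varepsilon$ on $[-A,A]$ and $s=16D^4$, then $|q|\le2\varepsilon$ on $[-A,A]^s$.

**Proof.** Let $\bar t$ be the mean of $t_1,\dots,t_s$, and put $d_i=t_i-\bar t$. The uniqueness of the polar form shows that it commutes with translations. Hence
$$q(t)=\sum_{l\le D}\frac{Q^{(l)}(\bar t)}{l!}\binom sl^{-1}E_l(d).\tag{7}$$
We have $\sum d_i=0$ and $\sum d_i^2\le sA^2$. For complex $\zeta$, the inequality $|1+\zeta d_i|^2\le\exp(2d_i\operatorname{Re}\zeta+|\zeta|^2d_i^2)$ gives
$$\Big|\prod_i(1+\zeta d_i)\Big|\le\exp(|\zeta|^2sA^2/2).$$
For $l\ge1$, Cauchy's estimate on the circle $|\zeta|^2=l/(sA^2)$ yields $|E_l(d)|\le(esA^2/l)^{l/2}$. Now use $\binom sl\ge(s/l)^l$, $\ l!\ge l^{l/2}$ and Markov's inequality. The $l$-th term of (7) has modulus at most
$$\varepsilon\big(D^2\sqrt{e/s}\big)^l\le2^{-l}\varepsilon.$$
The term $l=0$ is bounded by $\varepsilon$, and the result follows by summation. $\square$

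**Theorem 4.1.** There are polynomially bounded integers $D_1,\Lambda_0$, depending only on $k$, and $C^\infty$ mappings $c_l:\mathbb R^\nu\to\mathbb R^\nu$ such that
$$\Phi(z,y)=y-\sum_{l=1}^{D_1}z^lc_l(y)$$
has the following properties, for all $y\in\mathbb R^\nu$:

(i) $\Phi'(z,y)$ is nonsingular for every complex $z$ with $|z|\le k$;

(ii) $\|\Phi(1,y)-g(y)\|\le1/(2\sqrt K)$;

(iii) $\|c_l(y)\|\le\Lambda_0^l$, $\ \|c_l'(y)\|\le\Lambda_0^l$, and $c_l''(y)$ is exponentially bounded;

(iv) near $y$, the mappings $c_l$ are determined by those $m_j$ for which $\rho_j(y)<1$.

**Proof.** Let $s=16D^4$, and let $q(\cdot\,;y)$ be the polar form of $Q(\cdot,y)$. By Lemmas 4.1 and 4.2,
$$|q(t;y)|\le1/(2k)\quad\text{for all }t\in[-A,A]^s.\tag{8}$$
Outside the sets $Z_j$, we put $\Phi(z,y)=\Psi(\tau(z),y)$. We now define $\Phi$ on a fixed $Z_j$, writing $\rho=\rho_j$ and $U=U(\tau(z),y)$.

*Step 1: The average.* Let
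$$\beta(y)=\varphi(3\rho-2)\,(1-\varphi(3\rho)).$$
This function vanishes unless $1/9\le\rho\le8/9$, and it equals $1$ if $2/9\le\rho\le7/9$. If $\beta(y)\neq1$, then $\varphi'(\rho)=0$, and (6) shows that $q(\cdot\,;y)\equiv0$.

For $l=0,\dots,s$ and real $\theta_1,\dots,\theta_l$, define
$$G_l=\prod_{i=1}^l\Big(1+\frac{\beta z\cos\theta_i}{2k}\Big)\cdot\Big(1+z\,q(A\cos\theta_1,\dots,A\cos\theta_l,z,\dots,z;y)\Big).$$
Then $G_0=\det\Psi'(\tau(z),y)$. By (8), each of the $s+1$ factors of $G_s$ has modulus at least $1/2$ when $|z|\le k$. Hence
$$|G_s|\ge2^{-s-1}\quad\text{for }|z|\le k.\tag{9}$$

We claim that the mean of $G_l$ over $\theta_l\in[0,2\pi]$ is $G_{l-1}$. This is clear if $q\equiv0$. Otherwise $\beta=1$. The last factor of $G_l$ has the form $\alpha_0+\alpha_1A\cos\theta_l$, because $q$ is affine in its $l$-th variable. Since $A=4k$,
$$\frac1{2\pi}\int_0^{2\pi}\Big(1+\frac{z\cos\theta}{2k}\Big)(\alpha_0+\alpha_1A\cos\theta)\,d\theta=\alpha_0+\alpha_1z,$$
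which proves the claim.

Consequently, $G_l-G_{l-1}=\alpha\cos\theta_l+\tilde\alpha\cos2\theta_l$, where $\alpha$ and $\tilde\alpha$ depend on $z,\theta_1,\dots,\theta_{l-1},y$. Put
$$P_l=\alpha\sin\theta_l+\tfrac12\tilde\alpha\sin2\theta_l,\qquad\text{so that}\qquad\partial P_l/\partial\theta_l=G_l-G_{l-1}.\tag{10}$$
The function $P_l$ is a real polynomial in $z$, and it vanishes if $z=0$ or $\beta=0$. For $|z|\le k$ and $y\in Z_j$, it is exponentially bounded, together with its first and second derivatives in $(\theta,y)$.

*Step 2: The oscillations.* On $Z_j$, the vector $(y_i-m_i)_{i<j}$ has norm at least $K^{-1/2}$. Its Jacobian with respect to $(y_1,\dots,y_{j-1})$ is unit triangular with polynomially bounded entries, so the inverse of this Jacobian is exponentially bounded. Hence $1/\|\nabla\rho\|$ is exponentially bounded on $Z_j$. The field
$$\xi=\nabla\rho/\|\nabla\rho\|^2$$
and its first two derivatives are therefore exponentially bounded. It satisfies $\rho'\xi=1$ and $\|\xi\rho'\|=1$.

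For an integer $N$ to be chosen, put $\theta_l(y)=N^l\rho(y)$, and define on $Z_j$
$$\Phi(z,y)=\Psi(\tau(z),y)+U\xi\sum_{l=1}^sN^{-l}P_l\big(z,\theta_1(y),\dots,\theta_l(y),y\big).\tag{11}$$
The added term vanishes unless $1/9\le\rho\le8/9$. Since the sets $Z_j$ are disjoint, $\Phi$ is well defined and $C^\infty$ on $\mathbb R^\nu$. It is a real polynomial in $z$ of degree at most $D_1=2D+s+1$, and $\Phi(0,y)=y$. Property (iv) follows from the formulas, because $\chi_j$ and the term added on $Z_j$ vanish near any point where $\rho_j\ge1$.

*Step 3: The determinant.* Differentiate (11). By (10), the terms in which $P_l$ is differentiated with respect to $\theta_l$ add up to $(G_s-G_0)U\xi\rho'$. Every other term carries a factor $N^{-l}$, or a factor $N^{i-l}$ with $i<l$. Thus
$$\Phi'=B+R,\qquad B=\Psi'+(G_s-G_0)U\xi\rho',\qquad\|R\|\le\Gamma_1/N\tag{12}$$
for $|z|\le k$, where $\Gamma_1$ is exponentially bounded and independent of $N$.

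The two rank-one terms in (6) and (12) have the same row vector $\rho'$. Since $\det U=1$ and $\rho'\xi=1$, we obtain
$$\det B=1-\tau_j\varphi'(\rho)\,\rho'U^{-1}\hat m_j+(G_s-G_0)\,\rho'\xi=G_0+(G_s-G_0)=G_s.$$
The matrix $B$ is exponentially bounded, independently of $N$. By (9), so is $B^{-1}$. We may therefore fix an exponentially bounded $N$ such that, for $|z|\le k$,
$$\|R\|\le1,\qquad\|B^{-1}R\|\le1/2,$$
and the added term in (11) has norm at most $1/(4\sqrt K)$. This proves (i) on $Z_j$. Outside the sets $Z_j$, the determinant is $1$. By Lemma 4.1(i), $\|\Psi(\tau(1),y)-g(y)\|\le1/(4\sqrt K)$, and (ii) follows.

*Step 4: The coefficients.* Let $|z|\le1/s$. Markov's inequality and Taylor's formula at $0$ give $|\tau_j(z)|\le2$ and $|G_0|\le2$. By (8), $|G_s|\le3$. By Lemma 3.1, $U$ and $\Psi'$ are polynomially bounded for these $z$. Since $\|\xi\rho'\|=1$ and $\|R\|\le1$, there is a polynomially bounded integer $\Lambda_1\ge1$ such that
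$$\|\Phi(z,y)-y\|\le\Lambda_1,\qquad\|\Phi'(z,y)-I\|\le\Lambda_1\qquad\text{for }|z|\le1/s.$$
Cauchy's estimates give the first two bounds of (iii), with $\Lambda_0=s\Lambda_1$. The last bound follows from (11), since $N^s$ is exponentially bounded. $\square$

We now convert the family $\Phi$ into a single operator.

**Theorem 4.2.** There are absolute positive integers $C,C_1$ with the following property. Let $\eta\in(0,1)$, let $k$ be large enough in terms of $\eta$, and let $n\ge k^{C_1}$. To every line of size $k$ there corresponds a $C^\infty$ mapping $F:\mathbb R^n\to\mathbb R^n$ such that:

(i) $F$ satisfies (3) on $\mathbb R^n$;

(ii) $\|F''\|\le2^n$ on $\mathbb R^n$, $\ \|F(0)\|\le n$, and the unique zero $x_*$ of $F$ satisfies $\|x_*\|\le n$;

(iii) if $\|F(x)\|\le2^{-n}$ or $\|x-x_*\|\le1/4$, then rounding the first $2k$ coordinates of $x$ gives the last label;

(iv) $F$ can be determined near any given point by the tests and the successor call of Lemma 3.3.

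**Proof.** Put $\Lambda=2\Lambda_0$. For $w=(w^1,\dots,w^{D_1})$, with $w^l\in\mathbb R^\nu$ and $w^{D_1+1}=0$, define $h$ by
$$h^l(w)=\Lambda^{1-l}c_l(w^1)+\Lambda w^{l+1}.$$
By Theorem 4.1(iii), $\|h'\|\le2\Lambda$. Moreover,
$$\sum_l\Lambda^{l-1}\big(w^l-h^l(w)\big)=\Phi(1,w^1).\tag{13}$$

Suppose that $u=zh'(w)u$, with $z\in\mathbb C$ and $u\ne0$. Then $u^1\ne0$, since otherwise downward induction gives $u=0$. Multiplying the $l$-th block equation by $(z\Lambda)^{l-1}$ and adding, we get $\Phi'(z,w^1)u^1=0$. So $|z|>k$. Thus all the eigenvalues of $h'(w)$ have modulus less than $1/k$.

Let $M=\lfloor\ln k/\ln(1/\eta)\rfloor$. For large $k$, we have $1\le M\le k$ and $M\ge\ln k/(2\ln(1/\eta))$. Choose the absolute integer $C$ so that $k^{C/2}\ge2\Lambda$, and put $\kappa=\eta^{-C}$. Then $2\Lambda\le\kappa^M\le k^C$. For $x=(x^1,\dots,x^M)$, with $x^i\in\mathbb R^{\nu D_1}$, define
$$\tilde h(x)=\big(\kappa x^2,\dots,\kappa x^M,\kappa^{1-M}h(x^1)\big),\qquad F(x)=x-\tilde h(x).$$
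Add coordinates on which $F$ is the identity until the dimension is $n$.

The matrix $\tilde h'$ has at most one nonzero block in each block row and block column, so $\|\tilde h'\|\le\kappa$. If $\lambda\ne0$ is an eigenvalue of $\tilde h'(x)$, then $\lambda^M$ is an eigenvalue of $h'(x^1)$. Hence $|\lambda|<k^{-1/M}\le\eta$. This proves (i), and Theorem 2.1 gives the unique zero $x_*$.

Let $y$ consist of the first $\nu$ coordinates of $x$. We have
$$\sum_i\kappa^{i-1}F^i(x)=x^1-h(x^1).$$
By (13), $\|\Phi(1,y)\|$ is at most an exponentially bounded multiple of $\|F(x)\|$. Therefore, if $C_1$ is large and $\|F(x)\|\le2^{-n}$, Theorem 4.1(ii) gives $\|g(y)\|\le K^{-1/2}$. By Lemma 3.2(ii), $\|y_1-v_{2^k-1}\|\le1/10$. This applies in particular to $x_*$. Since $1/10+1/4<1/2$, (iii) follows.

At $x_*$, the vector $y$ is polynomially bounded, because $\|g(y)\|\le1$. Writing $w=x_*^1$, we have
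$$x_*^i=\kappa^{1-i}w,\qquad w^l=\Lambda^{1-l}\Big(y-\sum_{i<l}c_i(y)\Big),\qquad\|w^l\|\le2^{1-l}(\|y\|+l).$$
So $x_*$ is polynomially bounded. Also, $\|F(0)\|\le\Lambda$, and $F''$ is exponentially bounded. This proves (ii) for large $C_1$. Finally, (iv) follows from Theorem 4.1(iv) and Lemma 3.3. $\square$

## 5 Complexity Results

An *evaluation* at $x$ returns the germ of $F$ at $x$, and in particular the derivatives of all orders. Algorithms may choose the points adaptively and at random, and all other computations are free.

**Theorem 5.1.** There is an absolute constant $c>0$ such that the following holds for every $\eta\in(0,1)$ and all $n\ge n_0(\eta)$. Suppose that, for every $C^\infty$ mapping $F$ satisfying (i) and (ii) of Theorem 4.2, an algorithm returns with probability at least $1/2$ a point $x$ such that $\|x-x_*\|\le1/4$ or $\|F(x)\|\le2^{-n}$. Then the algorithm makes at least $2^{n^c}$ evaluations in the worst case.

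**Proof.** Let $k=\lfloor n^{1/C_1}\rfloor$. Take $v_0=0$, choose the other labels independently and uniformly, and let $F$ be given by Theorem 4.2. Suppose that the algorithm makes at most $2^k-2$ evaluations, and fix its random choices.

Each evaluation is carried out by the procedure of Lemma 3.3. Consider a modified run in which, during the $i$-th evaluation, all tests at positions $p\ge i$ are answered negatively. If the procedure then fails, it returns a fixed default answer.

In the modified run, the $i$-th successor call is made at a position less than $i$. By induction, the $i$-th evaluation point and its tests depend only on $v_1,\dots,v_{i-1}$, and the $i$-th answer depends only on $v_1,\dots,v_i$. Hence each forced negative answer is wrong with probability $4^{-k}$. The output is independent of the last label, so it rounds to that label with probability at most $4^{-k}$.

The true and modified runs coincide unless a forced answer is wrong. By Theorem 4.2(iii), the probability of success is at most
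$$\big(k(2^k-2)+1\big)4^{-k}\le k2^{-k}<1/2.$$
Averaging over the random choices of the algorithm gives a contradiction. So at least $2^k-1$ evaluations are needed, and we may take $c=1/(2C_1)$. $\square$

**Corollary 5.1.** The lower bound of Theorem 5.1 for finding a point within distance $1/4$ of the solution also holds for the VIP on a translated orthant $\Omega=\{x\mid x\ge-r\}$, where $r$ depends only on $n$ and $\eta$. It holds for operators satisfying (3) such that the VIP defined by (2) has a unique solution for every $a\in\Omega$ and $t\ge0$.

**Proof.** In Theorem 4.2, $F(x)=x-Sx-d(x)$, where $S$ is a nonnegative nilpotent matrix that does not depend on the line, and $\|d(x)\|\le\Lambda$. Let $\mathbf 1$ be the vector of ones, and put $r=(\Lambda+1)(I-S)^{-1}\mathbf 1$. Then
$$F(x)+t(x-a)=((1+t)I-S)(x+r)-\big[(\Lambda+1)\mathbf 1+d(x)+t(a+r)\big].$$
The vector in brackets is positive. If $x\in\Omega$ and $x_i=-r_i$, the $i$-th component of (2) is therefore negative, so no solution lies on the boundary. Since $((1+t)I-S)^{-1}$ is nonnegative, the unique zero of (2) belongs to $\Omega$. It is thus the unique solution of the VIP, and the proof of Theorem 5.1 applies. $\square$

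We now turn to operators given by circuits. Let $\mathcal H_n$ be the class of $C^2$ mappings $F:\mathbb R^n\to\mathbb R^n$ such that $\|F(0)\|$, $\|F'\|$ and $\|F''\|$ are at most $2^n$, and all the eigenvalues of $F'(x)$ have real parts at least $2^{-n}$. Put $W=2^{4n^2}$ and $\delta=W^{-7}$.

An instance of the *zero problem* is a Boolean circuit that is promised to approximate some $F\in\mathcal H_n$. At each point of the grid $\delta\mathbb Z^n\cap[-2W^2,2W^2]^n$, it returns a dyadic vector within $\delta^2$ of the value of $F$. The goal is a rational $x$ with $\|F(x)\|\le2^{-n}$.

**Theorem 5.2.** Fix a rational $\eta\in(0,1)$. The following promise problems are equivalent under polynomial-time reductions:

(i) SVL;

(ii) the zero problem for mappings in $\mathcal H_n$ that satisfy (3);

(iii) the zero problem for all mappings in $\mathcal H_n$.

**Proof.** Problem (ii) is a special case of (iii).

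*Reduction of (i) to (ii).* Pad the line so that $k$ is large, and apply Theorem 4.2 with $n=k^{C_1}$. Then $F\in\mathcal H_n$, and a solution of the zero problem reveals the last label. We must check that $F$ can be evaluated to polynomially many bits in polynomial time.

In Lemma 3.3, the comparisons that involve the $r_i$ are exact at rational points. The condition $\rho_j<1$ need not be decided exactly, because $m_j$ is not used when $\rho_j>8/9$. The polynomial $Q$ is obtained from the formula in Lemma 3.4 by back substitution. The polynomials $E_l$ are obtained by expanding $\prod_i(1+\zeta t_i)$.

Thus (11) and its coefficients require polynomially many arithmetic operations and evaluations of $\varphi$, $\varphi'$, sine and cosine. All intermediate quantities, their sensitivities to errors in the preceding ones, and $1/\|\nabla\rho\|$ are exponentially bounded. So polynomially many bits suffice.

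*Reduction of (iii) to (i).* We discretize the homotopy (2), with $a=0$, in such a way that each step has exactly one valid label. For $\sigma\in[0,1]$, let
$$F_\sigma(x)=\sigma F(x)+(1-\sigma)x.$$
As in (4), $\|F_\sigma'(x)^{-1}\|\le W$. So $F_\sigma$ has a $W$-Lipschitz inverse and a unique zero $x_\sigma$, with $\|x_\sigma\|\le W^2$. Since $\|F(x_\sigma)-x_\sigma\|\le2W^3$,
$$\|x_\sigma-x_{\sigma'}\|\le2W^4|\sigma-\sigma'|.\tag{14}$$

Let $\hat F$ interpolate the circuit values linearly on the Kuhn triangulation of the grid, and put $\hat F_\sigma(x)=\sigma\hat F(x)+(1-\sigma)x$. Each simplex has diameter $\sqrt n\,\delta$ and contains an edge in every coordinate direction. The columns of $\hat F'$ are the difference quotients along these edges. Hence, on each simplex,
$$\|\hat F_\sigma-F_\sigma\|\le W^{-5},\qquad\|\hat F_\sigma'-F_\sigma'\|\le\sqrt n\,(W\sqrt n+2)\delta\le W^{-5}.\tag{15}$$
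In particular, every zero of $\hat F_\sigma$ lies within $W^{-4}$ of $x_\sigma$.

Let $\mathcal B$ be the closed ball of radius $W^{-3}$ about $x_\sigma$, and let $J$ be any matrix with $\|J-F_\sigma'(x_\sigma)\|\le W^{-2}$. Then $\|J^{-1}\|\le2W$, and $\|\hat F_\sigma'-J\|\le3W^{-2}$ on $\mathcal B$. Therefore the mapping
$$x\mapsto x-J^{-1}\hat F_\sigma(x)\tag{16}$$
has Lipschitz constant at most $6/W\le3/8$ on $\mathcal B$, and it moves the center by at most $2W^{-4}\le W^{-3}/8$. So it maps $\mathcal B$ into the concentric ball of half the radius. Thus $\hat F_\sigma$ has exactly one zero $\hat x_\sigma$.

Take $\sigma_p=pW^{-8}$, for $p=0,\dots,W^8$. The point $\hat x_{\sigma_p}$ solves a nonsingular linear system with rational data of polynomial length, so it is rational and has polynomial length. Let the $p$-th label be its encoding in lowest terms. The first label encodes the origin. A test checks the encoding, membership in the box, and the equation $\hat F_{\sigma_p}(x)=0$, all exactly.

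For the successor call, (14) and (15) show that $\hat x_{\sigma_{p-1}}$ is within $3W^{-4}$ of $x_{\sigma_p}$. So it belongs to the ball $\mathcal B$ for $\sigma=\sigma_p$, and the Jacobian of $\hat F_{\sigma_p}$ on a simplex containing it is an admissible $J$. Polynomially many iterations of (16), rounded to polynomially many bits, approximate $\hat x_{\sigma_p}$ well enough to recover it exactly by continued fractions (Ref. 21).

By (15), the last label satisfies $\|F(\hat x_1)\|\le W^{-5}\le2^{-n}$. $\square$

SVL is hard under cryptographic assumptions (Ref. 18). It is also hard for the class PromiseUEOPL of (Ref. 13): the potential along the unique line serves as the position, with vertices repeated to fill the gaps. So, by the results of (Ref. 13), linear complementarity problems with P-matrices and simple stochastic games reduce to problem (ii).

## 6 Final Remarks

For $\Omega=\mathbb R^n$, the operators constructed here have the properties that are usually taken to justify a merit function or a continuation method. The solution is unique, the level sets are bounded, there are no spurious stationary points, and the homotopy never has to be changed. In addition, the Jacobian is bounded independently of the dimension, and its eigenvalues are close to $1$. Theorem 5.1 shows that these properties together do not yield an efficient algorithm, even with tensor methods. Theorem 5.2 shows that, up to polynomial reductions, clustered eigenvalues are no more useful than an exponentially small bound on their real parts.

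The following questions are not settled here.

(a) Our residual tolerance is exponentially small, and our second derivatives may be exponentially large. Does the exponential lower bound persist when the reciprocal of the tolerance and the second derivatives are polynomially bounded?

(b) The bound $\eta^{-C}$ in (3) is close to $1$ only when $\eta$ is close to $1$. If $\|F'-I\|\le1$, the operator is monotone. Does the exponential lower bound hold with $\|F'-I\|\le1+\eta$ for every small $\eta$?

(c) The oscillations in (11) change the determinant, so our method does not reach the case in which all the eigenvalues are exactly $1$.

(d) We made no attempt to optimize the exponent $c$.
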